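# Same-Width Ternarization: Two-Value Quantization of ReLU Networks through In-Place Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning and weight sharing replace the real parameters of a neural network by zeros and a few shared values. Existing guarantees for very small codebooks compensate by widening the network. We show that widening can be avoided. Consider a ReLU network on the unit cube with $L$ hidden layers of width $N\ge2$, at most $N$ inputs, fewer than $N$ outputs, and parameters bounded by $B_0\ge1$. It can be approximated uniformly within $\varepsilon$ by a network of the *same width* whose weights and biases all lie in $\{0,\pm3/4\}$. The depth is $O(L\log((B_0N)^L/\varepsilon))$, with an absolute constant. For scalar networks with sufficiently large $N$ and $L$ and $\varepsilon<1/8$, this order is optimal in the worst case. In that setting, a learned codebook of $2\le K\le N^2$ values in $[-2,2]$ divides the optimal depth by a factor of exact order $\log K$. We also find when the approximation term in the theory of SQS compression can vanish at a fixed width. Networks of width $N$ with $K$ shared nonzero values in $[-B,B]$ approximate every nonnegative continuous function on $[0,1]^p$ if and only if $K\ge2$, $N\ge p+1$ and $BN>1$.

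## 1 Introduction

A compressed neural network is often stored as a pruning mask, a short codebook, and one codebook index per surviving weight. A basic question is how much expressive power this format gives up.

Wang et al. (2025) study a strict version of the format in their analysis of Sparse Quantized Sub-distribution compression (SQS). Their networks have constant width $N$. A single codebook of $K$ values in $[-B,B]$ serves every weight and every bias, with no separate scale factors. Their convergence bound contains the approximation error $\xi_n^*$ of this class. Citing Beknazaryan (2022a), they observe that this error vanishes for Hölder targets when $K\ge6$ and $B\ge2$.

That argument lets the width grow with the accuracy. The strongest general conversion we know from high to low precision also multiplies the width by a constant (Ou et al., 2024). The extra neurons hold copies of the input and partial sums while a real matrix is rebuilt from its digits. A single neuron can decide whether a class of narrow networks is universal (Hanin and Sellke, 2017). These results therefore leave open whether a small codebook reduces what a given width can express.

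We address this with *same-width ternarization* (SWT). It evaluates each real layer in place, by overwriting the $N$ hidden values, and needs only the codebook $\{\pm\mu\}$. The paper makes three contributions.

- **Two values suffice at the original width.** For $N\ge2$, at most $N$ inputs and fewer than $N$ outputs, the codebook $\{\pm3/4\}$ simulates every ReLU network of width $N$. Each bit of working precision costs a constant number of layers per original layer. With a constant that may depend on $\mu$ and $N$, the same holds for $\{\pm\mu\}$ whenever $\mu_N<\mu<1$, where $\mu_N\sim N^{-1/2}$ (Theorem 1).

- **The exchange of depth for precision is tight.** For large scalar networks, we determine the worst-case depth up to absolute constants for all $2\le K\le N^2$, even when the codebook in $[-2,2]$ is learned (Theorem 2). With $N$ outputs, every fixed finite codebook instead needs depth at least a power of $1/\varepsilon$ (Proposition 1).

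- **The conditions of SQS can be replaced by exact ones.** At a fixed width and unrestricted depth, the approximation error is zero for all nonnegative continuous targets exactly when $K\ge2$, $N\ge p+1$ and $BN>1$ (Theorem 3).

## 2 Preliminaries

**ReLU networks.** Let $\sigma(u)=\max(u,0)$. A network of width $N$ and depth $L$ computes
$$h_0=x\in[0,1]^p,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\in\mathbb R^N\quad(1\le\ell\le L),$$
$$f(x)=W_{L+1}h_L+b_{L+1}\in\mathbb R^d .$$
It is *scalar* if $d=1$. We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the spectral norm, and $\|f\|_\infty=\sup_x|f(x)|$. Logarithms are to base two, and $\mathbb R_+=[0,\infty)$.

Let $\mathcal F(N,L,B_0)$ be the class of networks with all parameters in $[-B_0,B_0]$. For $B_0\ge1$ and $0<\varepsilon<1$, define the *working precision*
$$t_0=\log\frac{(B_0N)^L}{\varepsilon}.$$
Ordinary rounding reaches accuracy $\varepsilon$ with $O(t_0)$ bits per parameter.

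**Sparse quantized networks.** Let $H_{N,D}(K,B)$ consist of the scalar networks of width $N$ and depth $D$ whose nonzero parameters take at most $K$ values in $[-B,B]$. The values may differ from one network to another. This is the class $H(T,s,K)$ of Wang et al. (2025), with no restriction on the number $s$ of retained parameters. They subtract the hidden biases, a convention that affects none of our results. Put
$$\xi(f_0;N,K,B)=\inf_{D\ge1}\ \inf_{f\in H_{N,D}(K,B)}\|f-f_0\|_\infty^2 .$$
A *$\mu$-network* has all weights and biases in $\{0,\pm\mu\}$. A matrix or vector is *ternary* if its entries lie in $\{0,\pm1\}$.

**Results on real weights.** We use two known theorems.

*Fact 1 (Hanin and Sellke, 2017).* Scalar networks of width $N$, with arbitrary depth and real parameters, are uniformly dense in $C([0,1]^p)$ if and only if $N\ge p+1$.

*Fact 2 (Ou and Bölcskei, 2024).* There is an absolute $c>0$ with the following property. Let $N,L\ge60$, $p\le N$, $B_0\ge1$ and $0<\delta<1/2$. The logarithm of the uniform $\delta$-covering number of the scalar class $\mathcal F(N,L,B_0)$ is at least $cN^2L\log((B_0N)^L/\delta)$.

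## 3 Methodology

The goal is to replace each real layer by a chain of layers with parameters in $\{0,\pm\mu\}$, without any workspace beyond the $N$ existing neurons.

### 3.1 SWT: In-place simulation with two shared values

#### 3.1.1 Scales and moves

A *$\mu$-layer* is a map $h\mapsto\mu\sigma(Ah+\beta)$ with ternary $A$ and $\beta$. We say that the network *holds $y\in\mathbb R_+^N$ at scale $\lambda>0$* if $h=\lambda y$. The scale never depends on the input. In these terms, a $\mu$-layer acts by
$$y\longmapsto\sigma(Ay+\beta/\lambda),\qquad \lambda\longmapsto\mu\lambda. \tag{1}$$
Controlling the scale thus turns one bias value into biases of many sizes.

We organize the computation into four types of *moves* on $\mathbb R_+^N$. Coordinates that are not mentioned stay unchanged.

| Type | Action | Has size at most $S\ge2$ if |
|---|---|---|
| Ternary | $y\mapsto\sigma(Ay)$, with $A$ ternary | always |
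| Scaling | $y_i\mapsto2^{k_i}y_i$, with $k_i\in\mathbb Z$ | $2^{\lvert k_i\rvert}\le S$ |
| Shear | $y_I\mapsto\sigma(y_I+Xy_J)$, with $I\cap J=\emptyset$ | $\lvert X_{ij}\rvert\le S$ |
| Shift | $y\mapsto\sigma(y+v)$ | $\lvert v\rvert\le S$ |

#### 3.1.2 Conversion procedure

> **Algorithm 1: SWT.**
>
> 1. Perturb and rescale the network so that every matrix is square, with absolute determinant an integer power of two.
> 2. Factor each matrix into eight involutions and one scaling.
> 3. Convert the factors into moves. Insert offsets so that no intermediate ReLU discards information.
> 4. Round the moves to $O(t_0)$ bits and carry them out digit by digit with $\mu$-layers.
> 5. Restore the scale after each move, and absorb the final scale into the last real layer.

**Remarks.** The number of factors in Step 2 does not depend on $N$, which is what allows an absolute constant in the depth bound. Step 5 is not circular, because the sequence of scales can be fixed before the coefficients of the moves are known.

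### 3.2 Theoretical Justification of SWT

A Hadamard matrix of order $m$ has entries $\pm1$ and orthogonal columns. For $N\ge2$, let $m\le N$ be the largest order of such a matrix, and set
$$\mu_N=\min\{2^{-1/2},\ m^{-m/(2N)}\}.$$
Then $N^{-1/2}\le\mu_N<3/4$. Equality $\mu_N=N^{-1/2}$ holds when $N$ is a Hadamard order, for example a power of two. In general $\mu_N=(1+o(1))N^{-1/2}$; see Appendix A.2.

Call a constant *admissible* if it depends only on $\mu$ when $\mu>2^{-1/2}$, and only on $(\mu,N)$ otherwise. The first lemma reduces a real layer to moves. The second reduces moves to $\mu$-layers.

**Lemma 1.** *Let $R\ge N\ge2$ and $|b|\le R$. Suppose that $W\in\mathbb R^{N\times N}$ has singular values in $[1/R,R]$ and $|\det W|\in2^{\mathbb Z}$. On $[0,R]^N$, the map $y\mapsto\sigma(Wy+b)$ is a composition of moves of size at most $R^C$. The constant $C$, the number of moves and the order of their types do not depend on $N,R,W,b$.*

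**Lemma 2.** *Let $N\ge2$ and $0<\mu<1$. There is an admissible $C$ such that the following hold for every integer $t\ge1$.*

*(a) A ternary move, a scaling of size at most $2^t$, or a shear of size at most $2^t$ with coefficients in $2^{-t}\mathbb Z$ is carried out exactly by at most $Ct$ $\mu$-layers. The scale changes by a factor in $[2^{-Ct},2^{Ct}]$.*

*(b) If $\mu>\mu_N$, the scale can be moved from $\lambda$ into any interval $[\Lambda,\Lambda/\mu)$, without changing $y$, by at most $C(1+|\log(\Lambda/\lambda)|)$ $\mu$-layers.*

*(c) Let $\mu>\mu_N$ and $|v|\le2^t$. Starting from a scale in $[1,1/\mu)$, at most $Ct$ $\mu$-layers carry out a shift by some $v'$ with $|v-v'|\le2^{-t}$, and return the scale to that interval.*

*In (a) and (c), the outgoing scale is determined by $N,\mu,t$, the incoming scale and the type of move.*

**Theorem 1.** *Let $N\ge2$, $p\le N$, $d<N$ and $\mu_N<\mu<1$. Let $L\ge1$, $B_0\ge1$ and $0<\varepsilon<1$. For every $f\in\mathcal F(N,L,B_0)$ there is a $\mu$-network $g$ of width $N$ with*
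$$\|f-g\|_\infty\le\varepsilon,\qquad \operatorname{depth}(g)\le CLt_0 .$$
*The constant $C$ is admissible. In particular, it is absolute for $\mu=3/4$.*

*Sketch of Proof.* Lemmas 1 and 2 simulate each layer to $O(t_0)$ bits. Errors then propagate through the Lipschitz constants of the real layers. Since $d<N$, the last matrix has a zero singular value, which lets us correct the output scale without disturbing the determinant condition. Appendix B has the details. ∎

For scalar networks, let $D_K$ be the least $D$ such that every $f\in\mathcal F(N,L,B_0)$ is within $\varepsilon$ of a member of $\bigcup_{D'\le D}H_{N,D'}(K,2)$. The codebook may be chosen separately for each $f$.

**Theorem 2.** *There are absolute constants $n_0,c,C>0$ with the following property. If $N,L\ge n_0$, $p\le N$, $B_0\ge1$, $0<\varepsilon<1/8$ and $2\le K\le N^2$, then*
$$c\,\frac{Lt_0}{\log K}\le D_K\le C\,\frac{Lt_0}{\log K}.$$
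*The upper bound is attained by a codebook that does not depend on $f$.*

*Sketch of Proof.* For the upper bound, run SWT in a larger base. For the lower bound, discretize the learned codebook, count the assignments, and apply Fact 2. See Appendix C. ∎

**Theorem 3.** *Let $N,K,p\ge1$ and $B>0$. Then $\xi(f_0;N,K,B)=0$ for every nonnegative $f_0\in C([0,1]^p)$ if and only if*
$$K\ge2,\qquad N\ge p+1,\qquad BN>1 .$$
*Under these conditions, one codebook $\{\pm\mu\}$, depending only on $N$ and $B$, works for all such $f_0$.*

*Sketch of Proof.* When $\mu$ is close to $1/N$, every layer contracts volume, and the scale cannot be restored. The bias in (1) then becomes much larger than the signal. We obtain accurate shifts from near-cancellations among these large biases. A Baire category argument supplies values of $\mu$ for which all the required cancellations occur. See Appendix D. ∎

The next result shows what fails outside the hypotheses of Theorem 1. It is proved in Appendix E.

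**Proposition 1.** *The following hold for networks of width $N$.*

*(a) Let $p=d\le N$. No network with weights bounded by $\sqrt d/N$ approximates $x\mapsto4x$ within $1$.*

*(b) Let $p=d=N$, and fix a finite codebook. There is an $r$, depending only on $N$ and the codebook, with the following property. If depth at most $D$ suffices to approximate every map $x\mapsto ax$, $1\le a\le2$, within $\varepsilon\le1/8$, then $D\ge(32\varepsilon)^{-1/r}-2$.*

*(c) Let $p>N$, and fix a finite codebook. Some scalar linear function cannot be approximated arbitrarily well.*

*(d) For $\mu=1$, no $\mu$-network approximates the constant $1/2$ with error below $1/2$.*

**Remark.** Part (a), with $d=N-1$, shows that the endpoint $\mu_N$ in Theorem 1 is asymptotically optimal, including its leading constant. Theorem 1 also transfers minimum-width results from real weights to $\{0,\pm3/4\}$. For scalar targets of either sign, the minimum width is $p+1$ in the uniform norm. By Kim et al. (2024), it is $\max(p,2)$ in $L^2([0,1]^p)$. Finally, in the setting of Theorem 2, the index storage $N^2D_K\log K$ has order $N^2Lt_0$ for every $K$. Neither the size of the codebook nor learning its values changes this worst-case order.

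## 4 Related Work

**Approximation with few weight values.** Ding et al. (2019) and Beknazaryan (2022a) establish approximation rates with finite weight sets. Beknazaryan (2022b) treats binary and ternary weights, so two values were already known to suffice at unrestricted width. The closest result is the depth–precision tradeoff of Ou et al. (2024). It converts high-precision networks exactly into deeper low-precision ones, at a constant multiple of the width. We use the same basic idea of processing digits in successive layers. Kumar and Natale (2026) obtain quantized networks by pruning wider random ones, and Soltanalian (2026) studies the exchange of depth for precision with dictionaries of low-bit operations. To our knowledge, no earlier conversion keeps the width unchanged with a two-value codebook.

**Narrow networks.** Hanin and Sellke (2017) and Kim et al. (2024) determine minimum widths for real parameters. The recent preprint arXiv:2612.08525 gives quantitative approximation at width $p+1$. Using offsets to keep ReLUs linear is standard in this literature. Here the offsets must themselves be built from the two shared values.

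**In-place linear algebra.** Gustafson et al. (1976) factor matrices of determinant $\pm1$ into four involutions. Koehler et al. (2021) and Urschel (2023) give factorizations into boundedly many coupling or block-triangular matrices. Lemma 1 follows these ideas and adds the coefficient bounds that quantization needs. Borrowing an occupied register and then restoring it is familiar from Ben-Or and Cleve (1992). The cancellations in Theorem 3 concern expansions of $1$ in noninteger bases, as studied by Schmeling (1997); we prove the elementary statement that we use.

## 5 Conclusion

For ReLU networks with at most $N$ inputs and fewer than $N$ outputs, pruning and two shared values lose no approximation power at width $N$. For large scalar networks, the required depth matches the counting lower bound. For nonnegative targets, the conditions $K\ge6$ and $B\ge2$ quoted in the SQS analysis can be lowered to $K\ge2$ and $B>1/N$ at every fixed width $N\ge p+1$, and no further.

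### Limitations

Activations are computed in exact arithmetic, and the converted networks are deeper than the originals. We do not show that variational training finds them. Theorem 3 gives neither an explicit $\mu$ nor a depth bound. For targets that change sign, our results place the threshold for $B$ between $1/N$ and $\mu_N$ but do not determine it.

## A Proofs of Lemmas 1 and 2

Since $N\ge2$, any set of coordinates splits into three sets of size at most $\lfloor N/2\rfloor$. Within one such set, each coordinate can be assigned its own *helper* outside the set. An operation that borrows and restores a helper can therefore be applied to any set of coordinates in three parallel rounds. Empty rounds are filled with identity moves.

### A.1 Proof of Lemma 1

A *linear shear* is a shear without its ReLU. A *sign change* negates a set of coordinates.

**Step 1: Factor an involution.** Suppose that $P^2=\mathrm{Id}$ and $\|P\|\le2$. Let $E$ be the $+1$ eigenspace of $P$. Take a matrix whose columns form a basis of $E$, and choose a set $I$ of $\dim E$ rows with the largest absolute minor. Let $J$ be the complement. Cramer's rule gives
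$$E=\{y:y_J=Xy_I\},\qquad |X_{ji}|\le1 .$$
Let $G(y_I,y_J)=(y_I,y_J+Xy_I)$. The map $P$ fixes $E$, and $Py+y\in E$ for all $y$. Hence
$$G^{-1}PG=\begin{pmatrix}\mathrm{Id}&P_{IJ}\\0&-\mathrm{Id}\end{pmatrix}.$$
The upper right block is $P_{IJ}$ because $G$ fixes $(0,y_J)$ and $G^{-1}$ preserves the $I$-coordinates. Thus $P$ is a product of one sign change and three linear shears with coefficients bounded by $2$. This includes the cases where $I$ or $J$ is empty.

**Step 2: Factor the matrix.** Write $W=U\operatorname{diag}(s_i)V^\top$. Every orthogonal matrix is a product of two orthogonal involutions: use its real normal form and write each plane rotation as two reflections. This handles $U$ and $V^\top$.

Set
$$n_i=\lfloor\log(s_1\cdots s_i)\rfloor,\qquad c_i=2^{-n_i}s_1\cdots s_i\in[1,2),$$
with $n_0=0$ and $c_0=1$. The determinant assumption gives $c_N=1$. Moreover,
$$s_i=2^{n_i-n_{i-1}}c_i/c_{i-1}.$$
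The powers of two form a scaling of size at most $2R$. The remaining diagonal matrix is the product, over $i<N$, of the blocks
$$\begin{pmatrix}c_i&0\\0&1/c_i\end{pmatrix}=\begin{pmatrix}0&c_i\\1/c_i&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
acting on coordinates $(i,i+1)$. Blocks with indices of the same parity are disjoint. Their product therefore needs four involutions of norm at most $2$.

Altogether, $W$ is a product of 24 linear shears, eight sign changes and one scaling, in a fixed order.

**Step 3: Keep the state nonnegative.** We maintain the following invariant. After factors with product $M$ have been processed, the state is $z=My+c$, where $c$ is constant. For all $y\in[0,R]^N$, this state lies in $[0,\rho]^N$. Initially $\rho=R$.

- The scaling is applied directly. It multiplies $\rho$ by at most $2R$.
- Before a linear shear, shift the coordinates that it changes by $2N\rho$. Its ReLU then clips nothing, and $\rho$ grows by a factor of at most $4N+1$.
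- For a sign change, replace each affected $z_j$ by $\rho-z_j$. With a helper $k$, two ternary moves and two shifts do this:
$$(z_j,z_k)\to(z_j+z_k,z_k)\to(z_j+z_k,z_k+\rho)\to(\rho-z_j,z_k+\rho)\to(\rho-z_j,z_k).$$

The final state is $Wy+c$, and $\rho\le2R^2(4N+1)^{24}$. Taking $y=0$ gives $|c|\le\rho$. A last shift by $b-c$ produces $\sigma(Wy+b)$. All sizes are at most $R^C$. ∎

### A.2 Proof of Lemma 2

**Part (a).** A ternary move is one $\mu$-layer. Three ternary moves double a coordinate $j$ with helper $k$:
$$(y_k,y_j)\to(y_k+y_j,\ y_j)\to(y_k+2y_j,\ y_k)\to(y_k,\ 2y_j).$$
All entries are nonnegative, so no clipping occurs. Any set of coordinates can thus be doubled in exactly nine layers.

For a scaling, run $2t$ such doublings, with coordinate $i$ taking part in $t+k_i$ of them. Absorb the common factor $2^t$ into the scale.

For a shear, split $X=X^+-X^-$ into positive and negative parts, and write
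$$X^\pm=\sum_{j=-t}^{t}2^jA_j^\pm$$
with zero–one matrices $A_j^\pm$. First scale $y_J$ by $2^{-t}$. For $j=-t,\dots,t$, apply $y_I\mapsto\sigma(y_I+A_j^+y_J)$, doubling $y_J$ between successive steps. Then restore $y_J$ by another scaling by $2^{-t}$. This adds $X^+y_J$ to $y_I$.

Repeat the procedure with $-A_j^-$. The result is the required shear, because
$$\sigma(\sigma(u)-w)=\sigma(u-w)\qquad(w\ge0). \tag{2}$$
The procedure has $O(t)$ layers, and its schedule does not depend on $X$. The scale is multiplied by a fixed number $2^a\mu^e$ with $0\le a,e=O(t)$.

**Part (b).** Let $H$ be a Hadamard matrix of order $m$. After changing the signs of rows, its first column consists of ones. On a block of $m$ coordinates, one ternary move produces
$$u=\Big(\sum_i y_i,\ y_2,\dots,y_m\Big).$$
Then $Hu\ge0$ and $H^\top Hu=mu$. Apply the pair $H,H^\top$ a total of $k$ times and undo the first move. We have shown:
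$$2k+2\text{ ternary moves multiply the block by }m^k. \tag{3}$$

Suppose that $\mu>2^{-1/2}$. Split the coordinates into pairs and at most one triple. Use (3) with $m=2$ on the pairs. On the triple, the moves
$$y\to(a,b,c)=(y_1+y_2,\ y_2+y_3,\ y_1+y_3)\to(a-b+c,\ a+b-c,\ -a+b+c)$$
give $2y$. Thus $2k+2$ $\mu$-layers multiply the whole hidden vector by $\mu^2(2\mu^2)^k$. This is at least $2$ for some $k$ depending only on $\mu$.

Otherwise $\mu>m^{-m/(2N)}$, with $m$ as in the definition of $\mu_N$. Apply (3) successively to all $N$ cyclic windows of $m$ coordinates. The hidden vector is multiplied by $\mu^{2N}(m^m\mu^{2N})^k$, which is at least $2$ for large $k$.

In either case, repeat this amplification until the scale is at least $\Lambda$. Then apply identity moves, each of which multiplies the scale by $\mu$, until it is below $\Lambda/\mu$. This proves (b).

**Part (c).** First let $v\ge0$, and put $\rho_j=2^t(1-\mu/2)^j$. Suppose that at the start of round $j$, the part $w$ of $v$ still to be added lies in $[0,\rho_j]^N$. By (b), we can arrange that
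$$u:=1/\lambda\in(\mu\rho_j/2,\ \rho_j/2].$$
Use (1) with $A=\mathrm{Id}$ to add $u$ to each coordinate with $w_i\ge u$. The new remainder is nonnegative and at most $\max(u,\rho_j-u)\le\rho_{j+1}$.

After $O(t/\mu)$ rounds, the remainder is at most $2^{-t}$. The first scale adjustment costs at most $Ct$ layers, and each later one costs at most $C$.

For general $v$, add $v^+$ in this way and then subtract $v^-$ using negative biases. Equation (2) shows that the result is a single shift. Finally, restore the scale by (b). Only the bias vectors depend on $v$, so the sequence of scales does not. ∎

**The size of $\mu_N$.** Paley's construction gives a Hadamard matrix of order $r+1$ for every prime $r\equiv3\pmod4$. The prime number theorem for this progression, with its classical error term, gives $m\ge N-N/\log^2N$ for large $N$. Hence $m^{m/(2N)}=(1-o(1))\sqrt N$.

## B Proof of Theorem 1

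Put $\Gamma=2^{t_0}\ge2$. In Steps 1 and 2, the constants $C$ are absolute and may change from line to line.

**Step 1: Normalize the network.** Pad the input with zeros and $W_1$ with zero columns. Pad $W_{L+1}$ and $b_{L+1}$ with zero rows, so that all matrices are $N\times N$. Add $((N+1)B_0)^{L+1}$, which bounds $\|f\|_\infty$, to every entry of $b_{L+1}$. Then $h_{L+1}=\sigma(W_{L+1}h_L+b_{L+1})$ satisfies
$$f_i=h_{L+1,i}-h_{L+1,N}\qquad(i\le d).$$
Since $d<N$, the matrix $W_{L+1}$ is singular.

Fix $\gamma\in[1,1/\mu]$, to be chosen in Step 3, and note that $\gamma\le N$. For a small $\eta\in(0,1)$, make the following changes.

1. For $\ell\le L$, raise every singular value of $W_\ell$ below $\eta$ to $\eta$.
2. For $\ell\le L$, multiply $W_\ell$ by a number $c_\ell\in[1,2)$ that puts its absolute determinant in $2^{\mathbb Z}$. Multiply $b_\ell$ by $c_1\cdots c_\ell$. By homogeneity, this multiplies $h_L$ by $c=c_1\cdots c_L$.
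3. Replace the last layer's parameters by $(\gamma W_{L+1}/c,\ \gamma b_{L+1})$. Raise its singular values below $\eta$ to $\eta$. Adjust one formerly zero singular value within $[\eta,2\eta)$ so that the absolute determinant lies in $2^{\mathbb Z}$.

Before and after these changes, every matrix has norm at most $CB_0N^2$. All states and biases, and the Lipschitz constants of all compositions of consecutive layers, are therefore at most $\Gamma^C$. These bounds are uniform in $\eta$ and $\gamma$. Telescoping over the layers shows that the new last state differs from $\gamma h_{L+1}$ by at most $\eta\Gamma^C$.

Choose $\eta$ as a fixed negative power of $\Gamma$ that makes this error at most $\varepsilon/4$. There is then an $R=\Gamma^C\ge N$, independent of $\gamma$, such that every new layer satisfies the assumptions of Lemma 1 and every state lies in $[0,R-1]^N$.

**Step 2: Round the moves.** Apply Lemma 1 to each new layer. Change every shear coefficient and every shift entry by at most $2^{-t}$. One layer has boundedly many moves, each with Lipschitz constant at most $R^C$. Its output therefore changes by at most $R^C2^{-t}$, uniformly on $[0,R]^N$.

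To pass between layers, use the Lipschitz constants of the unrounded real layers. As long as the states stay in $[0,R]^N$, the accumulated error is at most $(L+1)\Gamma^CR^C2^{-t}$. Take $t=\lceil Ct_0\rceil$, large enough that this is at most $\varepsilon/4$ and all moves have size at most $2^t$. By induction, the states do stay in $[0,R]^N$. The final vector $y$ satisfies
$$|y-\gamma h_{L+1}|\le\varepsilon/2 .$$

**Step 3: Fix the output scale.** Start at scale $1$. Carry out the rounded moves by Lemma 2, returning the scale to $[1,1/\mu)$ after each move. This uses at most $CLt_0$ layers, with $C$ admissible.

Neither $t$ nor the list of move types depends on $\gamma$. The final scale $\lambda\in[1,1/\mu)$ is therefore independent of $\gamma$, and we may choose $\gamma=1/(\mu\lambda)$. With output weights $\pm\mu$, define
$$g_i=\mu\lambda(y_i-y_N)=\gamma^{-1}(y_i-y_N).$$
Then $|g_i-f_i|\le\varepsilon/\gamma\le\varepsilon$. Delete the padded columns of the first matrix to obtain the required network. ∎

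## C Proof of Theorem 2

**Upper bound.** For $K=2,3$, use Theorem 1 with $\mu=3/4$. For $K\ge4$, let $m$ be the largest power of two with $m\le\min(N,K/2)$. Then $m\ge2$ and $\log m\ge c\log K$. Use the codebook
$$\{j/m:\ j\in\mathbb Z,\ 0<|j|\le m\}.$$
It contains $\pm1$, so we can work at scale $1$ throughout.

Two families of disjoint blocks of size $m$ cover all coordinates. By (3), eight layers multiply every coordinate by $m$ or $m^2$. Three further diagonal layers, with entries in $\{1,1/2,\dots,1/m\}$, then produce any scaling of size at most $m$. A scaling of size at most $2^t$ thus takes $O(1+t/\log m)$ layers.

Round shears and shifts to $2^{-t}\mathbb Z$. Write their positive and negative parts as sums of $O(1+t/\log m)$ terms $m^jA_j$, over consecutive $j$. Here each matrix or vector $A_j$ has entries in $\{0,1/m,\dots,(m-1)/m\}$.

For a shear, follow Lemma 2(a), multiplying by $m$ in place of doubling. For a shift, hold $m^{-j}y$ while applying the bias $\pm A_j$. Process the positive part first, and undo the scaling at the end. Consecutive digits cost $O(1)$ layers in both cases.

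Steps 1 and 2 of Appendix B, with $\gamma=1$, now give depth $O(L(1+t_0/\log m))$. Since $t_0\ge\log m$, this is $O(Lt_0/\log K)$.

**Lower bound.** Let $D=D_K$, and consider networks of depth at most $D$ with parameters in $[-2,2]$. Their states satisfy $|h_\ell|\le(2N+2)^\ell$. By induction over the layers, changing each parameter by at most $\eta$ changes the output by at most $\eta(D+1)(2N+2)^{D+1}$.

Choose $\eta$ to make this equal to $\varepsilon$, and round each codeword toward zero onto $\eta\mathbb Z$. Each network has at most $4DN^2$ parameters. The number of rounded networks is therefore at most
$$D\,(K+1)^{4DN^2}(5/\eta)^K .$$
They cover $\mathcal F(N,L,B_0)$ at radius $2\varepsilon$. Moving the centers into that class gives a cover of radius $4\varepsilon<1/2$. Fact 2 yields
$$cN^2Lt_0\le C\big(DN^2\log K+KD\log N+K\log(1/\varepsilon)\big).$$
For $2\le K\le N^2$, we have $K\log N\le N^2\log K$ and $K\log(1/\varepsilon)\le N^2t_0$. If $L$ exceeds a large absolute constant, the last term can be absorbed on the left. Hence $D\ge cLt_0/\log K$. ∎

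## D Proof of Theorem 3

### D.1 Necessity

If $N\le p$, Fact 1 gives a continuous function that even real networks cannot approximate. Adding a constant makes it nonnegative and preserves this property.

If $K=1$, all nonzero weights have the same sign. Every layer then preserves or reverses the coordinatewise order. The output is monotone in $x_1$, so its distance from $|2x_1-1|$ is at least $1/2$.

If $N>p$ and $BN\le1$, every layer is $1$-Lipschitz in the maximum norm. The output cannot approximate $4x_1$ arbitrarily well.

### D.2 Sufficiency

**Step 1: Choose the shared value.** For $1<\alpha<2$, define
$$Z_\alpha=\Big\{\sum_{j=0}^{n-1}e_j\alpha^j-\alpha^n:\ n\ge1,\ e_j\in\{0,1\}\Big\}.$$
We claim that $Z_\alpha$ is dense in $\mathbb R$ for a residual set of $\alpha$.

Fix a nonempty open interval $U$ with rational endpoints. The set of $\alpha$ for which $Z_\alpha$ meets $U$ is open. To see that it is dense, fix $\alpha_0\in(1,2)$ and take the greedy expansion $1=\sum_{i\ge1}a_i\alpha_0^{-i}$, with $a_i\in\{0,1\}$. The polynomial
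$$P_n(\alpha)=\alpha^n\Big(\sum_{i=1}^na_i\alpha^{-i}-1\Big)$$
takes its value in $Z_\alpha$. The infinite sum $\sum_i a_i\alpha^{-i}$ is strictly decreasing in $\alpha$. Hence $P_n(\alpha)\to+\infty$ for $1<\alpha<\alpha_0$, and $P_n(\alpha)\to-\infty$ for $\alpha>\alpha_0$. By the intermediate value theorem, every neighborhood of $\alpha_0$ contains an $\alpha$ with $P_n(\alpha)\in U$ for some $n$. Baire's theorem proves the claim.

Since $N\ge2$ and $B>1/N$, we can choose
$$\frac1N<\mu<\min\Big(B,\frac1{N-1}\Big)$$
so that $Z_\alpha$ is dense for $\alpha=1/((N-1)\mu)$. After excluding countably many values, we may also assume that $\log(N\mu)/\log\mu$ is irrational.

**Step 2: Define reachable maps.** Let $U$ be relatively open in $\mathbb R_+^N$. Call a continuous map $F:U\to\mathbb R_+^N$ *reachable* if the following holds. For every compact $Y\subset U$ and all $\lambda,\eta>0$, there are a chain $\Phi$ of $\mu$-layers and a scale $\lambda'>0$ with
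$$\sup_{y\in Y}|\Phi(\lambda y)/\lambda'-F(y)|\le\eta .$$
Unless stated otherwise, $U=\mathbb R_+^N$.

Positive multiples and locally uniform limits of reachable maps are reachable. So is $F_2\circ F_1$, provided that $F_1$ maps into the domain of $F_2$. To see this, take a compact relative neighborhood of $F_1(Y)$ in that domain, on which $F_2$ is uniformly continuous. Approximate $F_1$ sufficiently closely. Then approximate $F_2$ on the whole neighborhood, starting from the resulting scale.

**Step 3: Reach positive diagonal maps.** By Lemma 2(a) and passage to limits, all ternary moves and all real shears are reachable. For $c=1+a>1$, four shears give
$$(u,v)\to(u+v,\ v)\to(u+v,\ au+cv)\to(u/c,\ au+cv)\to(u/c,\ cv),$$
without clipping. Together with positive scalar multiples, these maps generate every positive diagonal map.

Let $A=\mathbf1\mathbf1^\top-\mathrm{Id}$. There is a reachable map $G$ with $G(Ay)=y$ for all $y\ge0$. Starting from $z=Ay$, it performs these steps:

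1. Replace $z_1$ by $\sum_i z_i$ and divide it by $N-1$. It now equals $\sum_i y_i$.
2. For $i>1$, replace $z_i$ by $\sigma(z_1-z_i)=y_i$.
3. Replace $z_1$ by $\sigma(z_1-\sum_{i>1}z_i)=y_1$.

**Step 4: Reach translations.** Fix $\tau\in\mathbb R$, a compact set $Y\subset\{y\ge0:y+\tau\mathbf1>0\}$, and an incoming scale $\lambda$. Apply $n+1$ $\mu$-layers with ternary matrix $A$ and ternary biases $e_0\mathbf1,\dots,e_n\mathbf1$. Here $e_j\in\{0,1\}$ for $j<n$, and $e_n=-1$.

Since $A\mathbf1=(N-1)\mathbf1$, equation (1) shows that, in the absence of clipping, the vector held after $k$ layers is
$$A^k(y+\tau_k\mathbf1),\qquad \tau_k=\frac1{\lambda(N-1)}\sum_{j<k}e_j\alpha^j .$$
We have $\tau_k\ge0$ for $k\le n$. By Step 1, we can choose $n$ and the digits so that $\tau_{n+1}$ is arbitrarily close to $\tau$. In particular, we can ensure that $y+\tau_{n+1}\mathbf1>0$ on $Y$. As $A$ has nonnegative entries, no clipping occurs.

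With $n$ now fixed, append a sufficiently accurate implementation of $G^{n+1}$. This proves that $y\mapsto y+\tau\mathbf1$ is reachable on $\{y\ge0:y+\tau\mathbf1>0\}$.

Now conjugate by positive diagonal maps. For every vector $v>0$, addition of $v$ is reachable on $\mathbb R_+^N$, and subtraction of $v$ is reachable on $\{y>v\}$. By taking limits, addition is reachable for every $v\ge0$.

**Step 5: Reach every layer.** Let $s\ge0$, and let $k$ be a helper for coordinate $j$. The following maps are reachable:
$$(y_j,y_k)\to(y_j+y_k,\ y_k)\to(y_j+y_k,\ y_k+s)\to(\sigma(y_j-s),\ y_k+s).$$
Add $2\delta\mathbf1$. Then subtract the vector whose $k$th entry is $s+\delta$ and whose other entries are $\delta$. The state strictly exceeds this vector, so Step 4 applies. Letting $\delta\downarrow0$ shows that $y_j\mapsto\sigma(y_j-s)$ is reachable. Hence all shifts, and therefore all moves, are reachable.

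By Lemma 1, applied with arbitrarily large $R$, the map $\sigma(Wy+b)$ is reachable whenever $|\det W|\in2^{\mathbb Z}$. Positive multiples give all invertible $W$, and limits give all $W$.

**Step 6: Produce the output.** By Fact 1, choose a real network $f$ of width $N$ close to $f_0$. Since $f_0\ge0$, the function $\sigma(f)$ is at least as close. Pad the input with zeros. Step 5 gives a chain of $\mu$-layers that holds, at some scale $\lambda$, a vector whose first coordinate $y_1$ is uniformly close to $f_0$.

Copy this coordinate into all $N$ neurons. Apply $j$ all-ones moves and $k$ identity moves, and read one neuron with output weight $\mu$. The output is
$$\lambda\mu^2(N\mu)^j\mu^k\,y_1 .$$
The numbers $\log(N\mu)$ and $\log\mu$ have opposite signs and an irrational ratio. Their nonnegative integer combinations are therefore dense in $\mathbb R$. Choose $j,k$ so that the coefficient of $y_1$ is arbitrarily close to $1$. This proves $\xi(f_0;N,2,B)=0$. ∎

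## E Proof of Proposition 1

We first record a consequence of Brouwer's theorem. Suppose that $g:[0,1]^d\to\mathbb R^d$ is continuous and $|g(x)-ax|\le\varepsilon$, where $a>2\varepsilon$. For $z\in[\varepsilon,a-\varepsilon]^d$, the map $x\mapsto x+(z-g(x))/a$ sends the cube into itself. It has a fixed point, so
$$[\varepsilon,a-\varepsilon]^d\subset g([0,1]^d). \tag{4}$$

**Part (a).** Each weight matrix has squared Frobenius norm at most $d$. By the arithmetic–geometric mean inequality, the product of its $d$ largest singular values is at most $1$. The ReLUs cannot increase $d$-dimensional volume either. Thus the Jacobian determinant has absolute value at most $1$ on every affine piece, and the image has volume at most $1$. By (4), an approximation of $4x$ within $1$ would have image volume at least $2^d$.

**Part (b).** Let $g$ approximate $ax$ within $\varepsilon$, and let $M$ be the product of its weight matrices. If a hidden neuron vanishes at $x$, the corresponding state lies in a coordinate hyperplane. The remaining layers are Lipschitz, so all such inputs together have an image of measure zero. At every other input, $g(x)=Mx+b$ for one fixed $b$.

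By (4), $M$ is invertible and
$$|z-aM^{-1}(z-b)|\le\varepsilon$$
for almost every $z\in[1/4,3/4]^N$. By continuity, this holds throughout that cube. Hence $\mathrm{Id}-aM^{-1}$ has maximum-norm operator norm at most $4\varepsilon$. Bounding the eigenvalues gives
$$1-4\varepsilon\le a\,|\det M|^{-1/N}\le1+4\varepsilon .$$
In particular $|\det M|^{1/N}\le4$. One value of $\det M$ can therefore serve only values of $a$ in an interval of length $32\varepsilon$.

Let $r$ be the number of determinants of $N\times N$ matrices whose entries are codewords or zero. At depth at most $D$, the determinant of $M$ is a product of at most $D+1$ of these numbers. It takes at most $(D+2)^r$ values. Covering $[1,2]$ requires $32\varepsilon(D+2)^r\ge1$.

**Part (c).** There are finitely many possible first matrices, and each has a nonzero kernel vector. Choose one such vector for each matrix, and choose $w$ orthogonal to none of them. Every network is constant on one of finitely many fixed segments through the center of the cube. The function $w^\top x$ varies by a positive amount on each of these segments. Its approximation error is thus bounded away from zero.

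**Part (d).** A network with integer parameters takes an integer value at $x=0$. ∎
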